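# Wide ReLU Networks and Kernel Interpolation: A Short Proof of the Initialization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Wide Neural Networks are Interpolating Kernel Methods* compares a trained ReLU network with the minimum-norm interpolant of its tangent kernel. For $L$ hidden layers of width $m$ and initialization scale $\sigma$, it bounds their distance on the unit ball by $\sigma^L/\sqrt\delta+O(m^{-1/2})$ with probability $1-\delta$. This note gives a self-contained proof of the bound $K\sigma^{L+1}\sqrt{\log(4/\delta)}+O(m^{-1/2})$, where $K$ depends only on input dimension and depth.

The original inequality follows (a) for every $\delta$ when $\sigma$ is small, and (b) for every $\sigma$ when $\delta$ is small. Some restriction is unavoidable: a matching lower bound shows that the unrestricted statement is false.

## 1 Introduction

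A very wide neural network (NN) is almost linear in its parameters during training. Gradient descent (GD) therefore returns a kernel interpolant of the labels plus a remnant of the random initial function. Theorem 2 of the source paper (Anonymous) quantifies this. For consistent data and $m=\Omega(N^6/\delta^3)$, it asserts that with probability at least $1-\delta$,

$$|f^{\rm NN}(x)-f^{\rm int}_\Phi(x)|\le \sigma^L/\sqrt\delta+O(m^{-1/2})\qquad\text{for all }\|x\|\le1. \tag{1}$$

The argument given there imports a linearization theorem with rate $m^{-1/2}$. It then solves the linearized iteration, rewrites the remnant by Euler's identity, and discards a projection. The last step uses $|\phi P\theta|\le|\phi\theta|$, which fails for $\phi=(1,1)$, $\theta=(1,-1)^T$ and $P=\mathrm{diag}(1,0)$. How much of (1) is true, and how little is needed to prove it?

### 1.1 Contributions

First, we prove the corrected bound (Theorem 2) in the full setting of (1): any depth, Gaussian biases, all layers trained, discrete steps, any consistent dataset, and all test points at once. Only textbook probability is cited.

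Second, the proof is simpler in three ways.

- **No sharp linearization is needed.** A crude error of order $m^{-1/6}$ suffices, because the leading term absorbs it.
- **Only one trajectory is studied.** A path-length estimate locates the limit of GD. The linearized iteration, its solution, and the comparison of two trajectories all disappear.
- **Euler's identity is not used.** The remnant is a conditionally Gaussian process, and we bound its increments.

Third, Theorem 3 shows that the order $\sigma^{L+1}$ is exact and that $K$ must grow with the dimension. So (1) cannot be proved for all parameters as printed. The best value of $K$ is not determined here.

### 1.2 Notation

Let $B$ be the unit ball of $\mathbb R^d$, let $a(t)=\max(t,0)$, and set

$$z^0=x,\qquad h^l=\sigma(W^lz^{l-1}+b^l),\qquad z^l=a(h^l)/\sqrt m,\qquad f_\theta(x)=h^{L+1}\in\mathbb R .$$

The entries of the initialization $\theta_0$ are independent $\mathcal N(0,1)$, and $f_0=f_{\theta_0}$. This is the neural tangent kernel (NTK) parametrization named in the source. Its display, read literally, also rectifies the input and leaves the output layer unnormalized; we treat these as misprints. The convention $z^0=x/\sqrt d$ is covered by rescaling the inputs.

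The data are $X=(x_i)\in B^N$ and $Y\in\mathbb R^N$. GD runs on $\|f_\theta(X)-Y\|^2/2$ with $a'(0)=0$, and $f^{\rm NN}$ is its limit. Put
$$\phi(x)=\nabla_\theta f_{\theta_0}(x),\qquad J=\phi(X),\qquad \Phi(x,x')=\phi(x)\phi(x')^T,$$
and let $\Psi$ be the last layer's contribution to $\Phi$. The minimum-norm interpolant is $f_\Phi^{\rm int}=\phi J^+Y$. For a fixed $\gamma\in(0,1]$, any step size $0<\eta\le(2-\gamma)/\|J\|^2$ is allowed.

Define deterministic kernels by $\Sigma_1=\Theta_1=\sigma^2(1+x\cdot x')$ and

$$\Sigma_{l+1}=\sigma^2+\sigma^2\,\mathbb E\,a(G_l(x))a(G_l(x')),\qquad \Theta_{l+1}=\Sigma_{l+1}+\sigma^2\dot\Sigma_l\Theta_l. \tag{2}$$

Here $G_l$ is centered Gaussian with covariance $\Sigma_l$, $\dot\Sigma_l=\mathbb P(G_l(x)>0,\,G_l(x')>0)$, and products are entrywise. Write $\Sigma=\Sigma_{L+1}$ and $\Theta=\Theta_{L+1}$. For finite $S\subset B$ and $c\in\mathbb R^S$, put $c(g)=\sum_xc_xg(x)$ and $\Theta[c]=\sum c_xc_{x'}\Theta(x,x')$, and likewise for other kernels. The coordinate vectors of $\mathbb R^S$ are $e_x$.

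Let $\mathcal V\subset\mathbb R^N$ consist of the vectors whose entries agree at repeated inputs. Consistency means $Y\in\mathcal V$. Fix $\lambda\in(0,1]$ with $\Theta(X,X)\succeq\lambda I$ on $\mathcal V$; it exists by Lemma 2(a). Set
$$n=(N+\|Y\|^2)/\lambda .$$

Constants $K$ depend only on $d,L$. Constants $C$ may also depend on $\sigma,\gamma$. Both may change between occurrences. The symbol $\tilde O(t)$ denotes a quantity of size at most $C(\log m)^Ct$.

We use four standard facts (Vershynin, 2018; Boucheron et al., 2013).

- **(F1)** A standard Gaussian matrix with at most $m$ rows and columns has norm at most $3\sqrt m$, except with probability $2e^{-m/2}$.
- **(F2) Bernstein's inequality.** An average of $m$ independent variables of subexponential norm at most $b$ deviates from its mean by more than $bt$, $t\le1$, with probability at most $2e^{-mt^2/K}$. By diagonalizing the symmetric part, the same holds for $w^TMw/m$ with $w\sim\mathcal N(0,I_m)$ and $\|M\|\le b$.
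- **(F3) Dudley's inequality.** Let $Z$ be centered Gaussian on a finite $S\subset B$. Suppose it has variance at most $A^2$ at some point, and $\mathbb E(Z(x)-Z(x'))^2\le A^2\|x-x'\|+\xi^2$. Then $\mathbb E\exp(\max Z^2/T^2)\le2$ for $T=K(A+\xi\sqrt{\log|S|})$. This is the tail form of the entropy bound: the covering numbers are at most $|S|$, and at most $(1+4A^2/r^2)^d$ at radii $r\ge2\xi$.
- **(F4) Gaussian log-Sobolev inequality, in dual form.** For functions $u$ (Lipschitz) and $U$ of a standard Gaussian vector, $\mathbb E[u^2U]\le2\mathbb E\|\nabla u\|^2+\mathbb Eu^2\,\log\mathbb Ee^U$.

## 2 Related Work

Two bodies of work bear on (1). The first concerns linearization and begins with Jacot et al. (2018). The source imports its linearization from Du et al. (2019), who treat one hidden layer, and Lee et al. (2019), whose proof assumes a Lipschitz derivative of the activation. For deep ReLU networks, Arora et al. (2019) handle gradient flow at a fixed test point, using perturbation lemmas of Allen-Zhu et al. (2019). Chen et al. (2024) prove uniform convergence under gradient flow. Zhou et al. (2026) obtain a uniform rate $m^{-1/6}$ for finitely many GD steps from a symmetric initialization.

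Several devices below come from this literature. The path-length potential is due to Oymak and Soltanolkotabi (2019). Counting activation changes follows Allen-Zhu et al., and the sup-norm of backpropagated vectors is central in Liu et al. (2020). The forward kernel recursion is that of Jacot et al. Our versions are short partly because they do not track the dependence on depth.

The second body of work concerns the remnant, which appears in Lee et al. and is studied by Zhang et al. (2020). He et al. (2020) compare predictive variances through $\Sigma\preceq\Theta$; Lemma 2(c) refines that comparison.

The closest result is by Nonnenmacher et al. (2021). In our indexing, they state an $O(\sigma^{L+1})$ bound on a fixed finite test set for zero initial biases, and $O(\sigma)$ for Gaussian biases. They also import the linearization. I know of no earlier complete proof of a uniform, data-independent bound of order $\sigma^{L+1}$ with Gaussian biases.

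## 3 From Wide NNs to the Kernel Interpolant

We first treat a nearly linear model deterministically, and then turn to the random network.

### 3.1 Model case: Nearly constant features

**Theorem 1.** *Suppose that $JJ^T\succeq\mu I$ on $\mathcal V$, and that $\|\nabla f_\theta(x)-\phi(x)\|\le\varepsilon$ whenever $x\in B$ and $\|\theta-\theta_0\|\le\rho$. Assume*
$$\kappa:=\varepsilon\sqrt{N/\mu}\le\gamma/30,\qquad \rho\ge8\|f_0(X)-Y\|/(\gamma\sqrt\mu).$$
*Then GD converges to zero loss. With $R=f_0-\phi J^+f_0(X)$,*
$$|f^{\rm NN}(x)-f_\Phi^{\rm int}(x)-R(x)|\le\rho\,(\varepsilon+2\kappa\|\phi(x)\|)\qquad(x\in B).$$

*Proof.* The map $\theta\mapsto f_\theta(x)$ is locally Lipschitz, and all preactivations are nonzero for almost every $\theta$. Hence $f_\theta(x)-\phi(x)\theta$ is $\varepsilon$-Lipschitz on the $\rho$-ball.

Write $r_t=f_{\theta_t}(X)-Y\in\mathcal V$, $p_t=\|J^Tr_t\|\ge\sqrt\mu\|r_t\|$, and $\rho_t=8\|r_t\|/(\gamma\sqrt\mu)$. We show by induction that $\|\theta_t-\theta_0\|+\rho_t\le\rho$. Given this at time $t$, the step $\Delta_t=\theta_{t+1}-\theta_t$ satisfies

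$$\|\Delta_t+\eta J^Tr_t\|\le\eta\varepsilon\sqrt N\|r_t\|\le\kappa\eta p_t. \tag{3}$$

Thus $\|\Delta_t\|\le(1+\kappa)\eta p_t\le4\|r_t\|/\|J\|\le\rho_t$, and $\theta_{t+1}$ lies in the ball. It follows that $\|r_{t+1}-r_t-J\Delta_t\|\le\kappa\sqrt\mu\|\Delta_t\|$. Expanding the square gives

$$\|r_t\|^2-\|r_{t+1}\|^2\ge\eta p_t^2\big[2(1-\kappa)-2\kappa(1+\kappa)-(2-\gamma)(1+\kappa)^4\big].$$

The bracket is at least $\gamma-15\kappa\ge\gamma/2$. Dividing by $\|r_t\|+\|r_{t+1}\|\le2p_t/\sqrt\mu$ gives $\rho_t-\rho_{t+1}\ge2\eta p_t\ge\|\Delta_t\|$, which is trivial if $r_t=0$. This closes the induction and yields $\sum_t2\eta p_t\le\rho$. So $\theta_t$ converges and $r_t\to0$.

Let $v=\theta_\infty-\theta_0$. By (3), its component in $\ker J$ has norm at most $\kappa\rho$. Zero loss gives $\|Jv+r_0\|\le\varepsilon\sqrt N\rho$, so its other component is within $\kappa\rho$ of $-J^+r_0$. Substitute both into $|f^{\rm NN}-f_0-\phi v|\le\varepsilon\rho$. □

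### 3.2 General case: The randomly initialized network

**Theorem 2.** *Let the data be consistent, $\sigma>0$, $\delta\in(0,1)$, and $m\ge C(n^5+1/\delta)$. With probability at least $1-\delta$, GD converges to zero loss and*

$$\sup_{x\in B}|f^{\rm NN}(x)-f_\Phi^{\rm int}(x)|\le K\sigma^{L+1}\sqrt{\log(4/\delta)}+\frac{Cn^4}{\sqrt m}. \tag{4}$$

*In particular, (1) holds whenever $K\sigma\sqrt{\delta\log(4/\delta)}\le1$. This includes every $\delta$ when $\sigma\le1/(2K)$.*

For bounded labels $n=O(N/\lambda)$, so $m=\Omega(N^6/\delta^3)$ suffices. The implied constant depends on $\lambda$, as it does in Du et al., from whom the source takes this width.

The proof uses two lemmas, both proved in the appendix. The first describes the network near initialization.

**Lemma 1.** *Fix $1\le\rho\le\sqrt m$. Fix $S\subset B$ with $|S|\le m^{d+2}$ such that every $x\in B$ has a nearest point $\bar x\in S$ within distance $1/m$. For $m\ge C$, the following hold with probability at least $1-1/m$.*

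*(a) For all $x\in B$ and $\|\theta-\theta_0\|\le\rho$,*
$$\|\nabla f_\theta(x)-\phi(\bar x)\|=\tilde O\big((\rho^2/m)^{1/6}\big),\qquad\|\phi(x)\|\le C,\qquad|f_0(x)-f_0(\bar x)|\le C/\sqrt m.$$

*(b) On $S$, $|f_0|\le C\sqrt{\log m}$. On $S\times S$, $\Psi-\Sigma=\tilde O(m^{-1/2})$ and $\Phi-\Theta=\tilde O(m^{-1/4})$.*

The second concerns only the kernels (2). For small $\sigma$, the biases make $f_0$ as large as $\sigma$. Part (c) shows that one training point already cancels this contribution.

**Lemma 2.** *Let $\tau=\min(1,\sigma)^{L-1}$. On every finite $S\subset B$:*

*(a) $\Theta$ is positive definite.*

*(b) $\Theta[e_x-e_{x'}]\le K\tau^{-1}\sigma^{2L+2}\|x-x'\|$.*

*(c) If $c(\Theta(\cdot,x_1))=0$ for some $x_1\in S$, then $\Sigma[c]\le K\tau\,\Theta[c]$.*

*Proof of Theorem 2.* Let $S$ consist of the training inputs and a $1/m$-net of $B$ of size at most $(3m)^d$. Take $\rho=\sqrt n\log m$, put $E=(n^7/m)^{1/6}$, and work on the event of Lemma 1.

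**Training.** Since $m\ge n^5$, we have $\|\Phi(X,X)-\Theta(X,X)\|=\tilde O(\lambda m^{-1/20})$. So Theorem 1 applies with
$$\mu=\lambda/2,\qquad\varepsilon=\tilde O((n/m)^{1/6}),\qquad\kappa=\tilde O((n^4/m)^{1/6})=\tilde O(m^{-1/30}).$$
Its error bound is $\tilde O(E)$. As $\|J^+f_0(X)\|\le\rho$, Lemma 1(a) also gives $R(x)-R(\bar x)=\tilde O(E)$.

**Deterministic coefficients.** Give $\mathbb R^S$ the inner product $\Theta$. Let $c_x=e_x-\sum_i\alpha_ie_{x_i}$, with $\alpha\in\mathcal V$, be the projection of $e_x$ onto the orthogonal complement of the $e_{x_i}$. Then $\lambda\|\alpha\|^2\le\Theta(x,x)$, so $\|c_x\|_1\le C\sqrt n$. Put $Z(x)=c_x(f_0)$.

Write $R=f_0-\Phi(\cdot,X)w$, where $w=\Phi(X,X)^+f_0(X)$ has $\|w\|_1=\tilde O(n)$. The function $R$ vanishes on $X$, and $c_x$ annihilates $\Theta(\cdot,X)$. Therefore, for $x\in S$,
$$R(x)=c_x(R)=Z(x)-c_x\big((\Phi-\Theta)(\cdot,X)w\big)=Z(x)+\tilde O(n^{3/2}m^{-1/4}).$$
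Since $n^{3/2}m^{-1/4}\le E$, we obtain

$$f^{\rm NN}(x)-f_\Phi^{\rm int}(x)=Z(\bar x)+\tilde O(E)\qquad(x\in B). \tag{5}$$

**The Gaussian maximum.** Now condition only on the hidden layers, assuming that $\Psi$ satisfies Lemma 1(b). Then $f_0$ is centered Gaussian with covariance $\Psi$. So $Z$ is centered Gaussian, and $Z(x_1)=0$. Projections contract norms, so Lemma 2 gives
$$\Sigma[c_x-c_{x'}]\le K\tau\,\Theta[c_x-c_{x'}]\le K\tau\,\Theta[e_x-e_{x'}]\le K\sigma^{2L+2}\|x-x'\|.$$
Replacing $\Sigma$ by $\Psi$ adds $\tilde O(nm^{-1/2})$. By (F3) and $\log(4/\delta)\le\log m$, except with probability $\delta/2$,
$$\max_S|Z|\le K\sigma^{L+1}\sqrt{\log(4/\delta)}+\tilde O(E).$$
The total failure probability is at most $1/m+\delta/2\le\delta$.

**Absorbing the error.** Every $t\ge0$ satisfies $t\le\sigma^{L+1}+\sigma^{-3(L+1)}t^4$. Also $E^4\le n^4m^{-1/2-1/30}$. Hence $\tilde O(E)\le\sigma^{L+1}+Cn^4/\sqrt m$, which proves (4). The final claim uses $\delta\log(4/\delta)<2$. □

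## 4 Implications

### 4.1 Transferring test error bounds

Let $L_{\rm test}$ denote half the mean squared test error. By the triangle inequality, $\big|\sqrt{L^{\rm NN}_{\rm test}}-\sqrt{L^{\rm int}_{\rm test}}\big|$ is at most the right side of (4) divided by $\sqrt2$. This holds on one event for all test sets in $B$.

### 4.2 The original bound needs a restriction

**Theorem 3.** *For the dataset $\{(0,0)\}$ and all $d,L,\sigma$,*
$$\liminf_{m\to\infty}\ \mathbb P\Big(\sup_B|f^{\rm NN}-f_\Phi^{\rm int}|>2^{-L-3}\sqrt d\,\sigma^{L+1}\Big)>\tfrac12 .$$
*Thus (1) fails for $\delta=1/2$ whenever $\sigma\sqrt d\ge2^{L+4}$.*

*Proof.* Add $S_0=\{\pm d^{-1/2}\}^d$ to $S$. By (5) and Lemma 1(b), the error on $S_0$ converges in law to the Gaussian vector $(c_x(G_{L+1}))_{x\in S_0}$.

The odd part of $a(t)$ is $t/2$, and odd and even functions of $G_l$ are orthogonal. Hence $\Sigma_{l+1}\succeq\sigma^2\Sigma_l/4$, and so $\Sigma\succeq4^{-L}\sigma^{2L+2}\,x\cdot x'$. Since $c_x-e_x$ is supported at $0$, the limiting covariance dominates that of $2^{-L}\sigma^{L+1}g\cdot x$ with $g\sim\mathcal N(0,I_d)$.

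Increasing a centered Gaussian's covariance cannot increase the probability of a symmetric convex set (Anderson, 1955). Finally, $\max_{S_0}|g\cdot x|=\|g\|_1/\sqrt d$. The variable $\|g\|_1$ has mean $d\sqrt{2/\pi}$ and variance $d(1-2/\pi)$, so Cantelli's inequality gives $\mathbb P(\|g\|_1\le d/8)<0.45$. □

## 5 Discussion

The exponent in (4) counts the $L+1$ weight layers. Gaussian biases do not lower it, because interpolation removes their nearly constant contribution. The source's conclusion that small initialization brings a wide network close to its kernel interpolant therefore stands.

The rate $m^{-1/2}$ in (4) comes from absorption, and no such rate is claimed for the linearization error itself. The optimal $K$, and with it the exact range of parameters in which (1) holds, is left open.

## Appendix

### A Proof of Lemma 1

We use at most $Cm|S|^2$ random estimates. For large enough $C$, each fails with probability below any prescribed power of $1/m$, so a union bound suffices.

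**Forward pass.** By (F1), $\|W^l\|$ and $\|b^l\|$ are at most $4\sqrt m$ throughout the $\rho$-ball. By induction on $l$, we have $\|z^l\|\le C$ and $\|\nabla_\theta h^l\|\le C$ there. Likewise, $h^l$ is $C$-Lipschitz in $\theta$ and $C\sqrt m$-Lipschitz in $x$. This gives the last two bounds of (a).

Let plain symbols refer to $(\theta_0,\bar x)$ and symbols with a tilde to $(\theta,x)$. Then $\|\tilde h^l-h^l\|\le C\rho$ and $\|\tilde z^l-z^l\|\le C\rho/\sqrt m$.

**Backward pass.** Put $D^l=\mathrm{diag}\,a'(h^l)$ and
$$g^L=\sigma m^{-1/2}(W^{L+1})^T,\qquad g^{l-1}=\sigma m^{-1/2}(W^l)^TD^lg^l .$$
The gradient has blocks $\sigma D^lg^l\otimes(z^{l-1},1)$ for $l\le L$, and last block $\sigma(z^L,1)$. We have $\|g^l\|\le C$. Given the hidden layers, each entry of $g^l$ is a centered Gaussian of variance at most $C/m$. Hence $\|g^l\|_\infty=\tilde O(m^{-1/2})$.

Let $\beta=(\rho^2/m)^{1/3}\in[m^{-1/3},1]$. Given all parameters except $b^l$, the events $|h^l_j|\le\beta$ are independent and have probability at most $\beta/\sigma$. By (F2), at most $C\beta m$ of them occur. Any other neuron must move by more than $\beta$ to change sign, and at most $C\rho^2/\beta^2=C\beta m$ can do so. Thus
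$$\|(\tilde D^l-D^l)g^l\|\le\sqrt{C\beta m}\,\|g^l\|_\infty=\tilde O(\sqrt\beta).$$

Start from $\|\tilde g^L-g^L\|\le C\rho/\sqrt m$ and alternate the inequalities
$$\|\tilde D^l\tilde g^l-D^lg^l\|\le\|\tilde g^l-g^l\|+\tilde O(\sqrt\beta),$$
$$\|\tilde g^{l-1}-g^{l-1}\|\le C\|\tilde D^l\tilde g^l-D^lg^l\|+C\rho/\sqrt m .$$
Since $\rho/\sqrt m\le\sqrt\beta$, every block of the gradient changes by $\tilde O(\sqrt\beta)$. This proves (a).

**Kernels.** For a centered Gaussian pair $(u,v)$ with variances $q,q'$ and correlation $\cos\vartheta$, the arc-cosine formulas (Cho and Saul, 2009) read

$$\mathbb E\,a(u)a(v)=\frac{\sqrt{qq'}}{2\pi}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big),\qquad\mathbb P(u>0,v>0)=\frac{\pi-\vartheta}{2\pi}. \tag{6}$$

For $q,q'\in[\sigma^2,C]$, the first is Lipschitz in the covariance matrix and the second is $\frac12$-Hölder.

Given the earlier layers, the coordinates of $h^l$ are independent centered Gaussian processes with covariance $\hat\Sigma_l(x,x')=\sigma^2(1+z^{l-1}(x)\cdot z^{l-1}(x'))$. By (F2), (6) and induction, on $S\times S$,
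$$\hat\Sigma_l=\Sigma_l+\tilde O(m^{-1/2}),\qquad m^{-1}\mathrm{tr}\,D^l(x)D^l(x')=\dot\Sigma_l+\tilde O(m^{-1/4}).$$
This covers $\Psi=\hat\Sigma_{L+1}$. The Gaussian tail bound then gives $|f_0|\le C\sqrt{\log m}$ on $S$.

Finally, $M^l=\nabla_\theta h^l(x)\nabla_\theta h^l(x')^T$ satisfies $M^1=\Sigma_1I$ and
$$M^{l+1}=\hat\Sigma_{l+1}I+\frac{\sigma^2}{m}W^{l+1}\big[D^l(x)M^lD^l(x')\big](W^{l+1})^T .$$
The bracket is independent of $W^{l+1}$ and has norm at most $C$. By (F2), every diagonal entry of $M^{l+1}$ equals
$$\hat\Sigma_{l+1}+\frac{\sigma^2}{m}\sum_jD^l_{jj}(x)D^l_{jj}(x')M^l_{jj}+\tilde O(m^{-1/2}).$$
By induction, all diagonal entries of $M^l$ are $\Theta_l+\tilde O(m^{-1/4})$. Since $M^{L+1}=\Phi(x,x')$, this proves (b). □

### B Proof of Lemma 2

**Part (a).** For distinct $x$, the functions $(w,b)\mapsto\mathbf 1\{w\cdot x+b>0\}$ jump across distinct hyperplanes. They are therefore linearly independent in $L^2$, so $\dot\Sigma_1\succ0$. By Schur's theorem, the entrywise product of a positive definite matrix and a positive semidefinite matrix with positive diagonal is positive definite. Applying this in (2) gives $\Theta_l\succ0$ for $l\ge2$.

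**Part (b).** By (2), the diagonals of $\Sigma_l$ and $\Theta_l$ lie within a factor $K$ of $q_l=\max(\sigma^2,\sigma^{2l})$. Put $e=e_x-e_{x'}$ and $r=\|x-x'\|\le2$. Since $a$ is 1-Lipschitz,

$$\Sigma_l[e]\le\sigma^{2l}r^2. \tag{7}$$

The angle between nonzero vectors $u,v$ is at most $\pi\|u-v\|/\|u\|$. So the angle between $G_l(x)$ and $G_l(x')$ satisfies $\vartheta_l\le K\sigma^lr/\sqrt{q_l}$. By (2) and (6),
$$\Theta_{l+1}[e]=\Sigma_{l+1}[e]+\tfrac{\sigma^2}{2}\Theta_l[e]+\tfrac{\sigma^2\vartheta_l}{\pi}\Theta_l(x,x')\le\sigma^2\Theta_l[e]+K\sigma^{l+2}\sqrt{q_l}\,r .$$
As $\sigma^2q_{l-1}\le q_l$, induction gives $\Theta_{l+1}[e]\le K\sigma^{l+2}\sqrt{q_l}\,r$. Now use $\sqrt{q_L}=\sigma^L/\tau$.

**Part (c).** For $\sigma\ge1$ the claim follows from $\Sigma\preceq\Theta$. Let $\sigma<1$, and write $\bar c=\sum_xc_x$.

*Step 1: the kernels are nearly constant.* We construct numbers $\nu_l,k_l\ge\sigma^2$ such that the kernels $\Sigma_l-\nu_l$ and $\Theta_l-k_l$ are positive semidefinite, with diagonals at most $K\sigma^{2l}$ and $K\sigma^{l+1}$ respectively. Start with $\nu_1=k_1=\sigma^2$.

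Given level $l$, write $G_l=\sqrt{\nu_l}\,(s+H)$, where the scalar $s\sim\mathcal N(0,1)$ is independent of the centered Gaussian process $H$. Put $\omega=\max_S|H|$. By (7) and (F3), for some $K_0\ge1$ depending only on $d,L$,

$$\mathbb E\exp\big(\omega^2/(K_0\sigma^{l-1})^2\big)\le2. \tag{8}$$

On $\{s>\omega\}$ the process $G_l$ is positive on all of $S$, and $c(a(s+H))=\bar cs+c(H)$. Restrict expectations to this event. The cross term vanishes by the symmetry $H\to-H$, so for every $c$,
$$\mathbb E\,c(a(s+H))^2\ge\bar c^2\,\mathbb E[s^2;s>\omega],\qquad\dot\Sigma_l[c]\ge\bar c^2\,\mathbb P(s>\omega).$$
By Schur's theorem, positive semidefiniteness persists with
$$\nu_{l+1}=\sigma^2+\sigma^2\nu_l\,\mathbb E[s^2;s>\omega],\qquad k_{l+1}=\nu_{l+1}+\sigma^2k_l\,\mathbb P(s>\omega).$$
We have $\mathbb E[s^2;s>\omega]\ge\frac12-\mathbb E\omega^2$, $\mathbb P(s>\omega)\ge\frac12-\mathbb E\omega$, and $\nu_l,k_l\le K\sigma^2$. On the diagonal, (8) therefore gives
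$$\Sigma_{l+1}-\nu_{l+1}\le\tfrac{\sigma^2}2(\Sigma_l-\nu_l)+\sigma^2\nu_l\mathbb E\omega^2\le K\sigma^{2l+2},$$
$$\Theta_{l+1}-k_{l+1}\le K\sigma^{2l+2}+\tfrac{\sigma^2}2(\Theta_l-k_l)+\sigma^2k_l\mathbb E\omega\le K\sigma^{l+2}.$$

*Step 2: $\Sigma[c]\le K\tau\Theta[c]$ whenever $\bar c=0$.* Take $l=L$, and write $H$ as a linear function of a standard Gaussian vector $w$. Set $u(s,w)=c(a(s+H))$ and $\mathcal E=\mathbb E[u^2+\|\nabla u\|^2]$. Since $\Theta_L\succeq\Sigma_L$,
$$\Sigma[c]=\sigma^2\nu_L\,\mathbb Eu^2,\qquad\Theta[c]\ge\Sigma[c]+\sigma^2(\dot\Sigma_L\Sigma_L)[c]=\sigma^2\nu_L\,\mathcal E .$$
It suffices to show $\mathbb Eu^2\le K\tau\mathcal E$.

We have $u=0$ for $s\le-\omega$ and $u=c(H)$ for $s\ge\omega$. Hence
$$\mathbb Eu^2\le\mathbb E\,c(H)^2+\mathbb E[u^2;\,|s|\le\omega\le\sqrt\tau]+\mathbb E[u^2;\,\omega>\sqrt\tau].$$
If $\omega\le2K_0$, the density of $s$ is bounded below on $[-\omega,\omega]$, and Cauchy–Schwarz gives

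$$\sup_su^2\le2\omega\int_{-\omega}^{\omega}(\partial_su)^2\,ds\le K\omega\,\mathbb E_s(\partial_su)^2. \tag{9}$$

Each of the three terms is now at most $K\tau\mathcal E$.

- By (8), the event $\{\omega\le2K_0\tau\}$ has probability at least $1/2$. Any such event carries a fixed fraction of the second moment of the Gaussian $c(H)$. On it, (9) gives $c(H)^2\le K\tau\,\mathbb E_s(\partial_su)^2$.
- For the second term, combine (9) with $\mathbb P_s(|s|\le\omega)\le\omega$ and $\omega^2\le\tau$.
- The third term is at most $\tau\,\mathbb E[u^2(\omega/\tau)^2]$. Apply (F4) with $U=\omega^2/(K_0\tau)^2$, and use (8).

*Step 3: orthogonality makes $\bar c$ small.* Suppose $c(\Theta(\cdot,x_1))=0$, and let $k=k_{L+1}$. Then $k\bar c=-c\big((\Theta-k)(\cdot,x_1)\big)$. Cauchy–Schwarz for the kernel $\Theta-k$ gives $k^2\bar c^2\le K\sigma^{L+2}\Theta[c]$. Since $k\ge\sigma^2$, we get $\sigma^2\bar c^2\le K\tau\Theta[c]$.

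Thus $\Sigma[\bar ce_{x_1}]$ and $\Theta[\bar ce_{x_1}]$ are both at most $K\tau\Theta[c]$. Apply Step 2 to $c^0=c-\bar ce_{x_1}$:
$$\Sigma[c]\le2\Sigma[c^0]+2\Sigma[\bar ce_{x_1}]\le K\tau\,\Theta[c^0]+K\tau\,\Theta[c]\le K\tau\,\Theta[c].\qquad\square$$
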